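\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, mathtools}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
An Elementary Proof of Bang--Bang Optimal Vaccination in \\
Metapopulation Epidemics with Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Moschen and Aronna on
optimal vaccination in a metapopulation with limited capacity and
weekly supply. As in their work, the forces of infection, the disease
progression and the cost are linear, infection can lead to a costly
stage, and the forces of infection are positive along the optimal
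trajectory. The theorem says that, on the part of each week where the
supply bound is constant, every group vaccinates at full capacity up
to some time and then stops. We prove it by moving doses to earlier
times. One change of variable turns the difference between the two
epidemics into a positive linear system, which shows that the move
strictly lowers the cost. No maximum principle, adjoint variable or
multiplier is used.
\end{abstract}

\section{Introduction}

A health authority that receives vaccines in weekly shipments has to
decide how to divide them among regions and when to administer them.
The division depends on all the data of the epidemic. The timing has a
simple answer: the doses that a region uses in a given week should be
given as early as its capacity permits.

For a single population, results of this kind go back to
\cite{morton,behncke}. Moschen and Aronna
\cite[Theorems~1 and~2]{moschen} obtained one for $K$ interacting
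groups with a general linear stage structure, under state and mixed
control-state constraints. Their proof starts from a version of
Pontryagin's Maximum Principle for such constraints \cite{arutyunov}.
It then excludes abnormal multipliers, determines the signs of the
adjoint variables, and examines a switching function according to
whether the supply constraint becomes active.

A second line of work compares vaccination policies directly. Penn and
Donnelly \cite{penn} showed that, in multi-group SIR models, the total
number of infections or deaths decreases with vaccination effort.
Almeida, Ducasse and Paparelli \cite{almeida} used integral equations
and comparison principles to show that, in an age-structured SIR model
with no bound on the vaccination rate, it is best to give all doses at
the outset. The idea of proving by comparison that earlier vaccination
is better is due to these works. To recover the theorems of
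\cite{moschen}, one needs a comparison for a general stage structure.
One also needs its equality case, since the theorems describe
\emph{every} optimal control.

We obtain both from the single identity \eqref{eq:identity}. The other
ingredients are known. Time-integrated variables go back to Kermack
and McKendrick \cite{kermack}, and the positivity of Metzler systems
is classical \cite{smith}. In \cite[Lemma~1]{moschen}, this positivity
is applied to the adjoint equations and propagated along a chain of
disease stages; we do the same for the difference of two trajectories.
No result of \cite{moschen,penn,almeida} is used in our proofs. Under
Assumption~\ref{ass:linear} below, this paper provides:
\begin{itemize}
  \item A comparison lemma for cumulative vaccination, with its
  equality case;
  \item A proof of both theorems of \cite{moschen} by one exchange of
  doses, under the same positivity condition on the forces of
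  infection;
  \item As a by-product, the fact that every admissible control can be
  made bang--bang on an interval of constant supply without raising
  its cost.
\end{itemize}

Section~\ref{sec:model} recalls the problem, and
Section~\ref{sec:comparison} proves the comparison lemma.
Section~\ref{sec:main} derives the structure of optimal controls, and
Section~\ref{sec:conclusion} closes the paper. The Appendix proves the
one fact about positive systems that we need.

\noindent{\it Notation.} Inequalities between vectors or matrices are
entrywise, and $e_1=(1,0,\dots,0)^\top\in\R^d$. A square matrix is
\emph{Metzler} if its off-diagonal entries are non-negative. The index
$i$ ranges over $\{1,\dots,K\}$, and $y_{i,j}$ is the $j$th component
of $y_i\in\R^d$. Differential equations hold almost everywhere (a.e.).

\section{Epidemic Model Formulation}
\label{sec:model}

We use the model of \cite{moschen}. Group $i$ has size $n_i>0$,
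susceptible proportion $s_i$ and vaccinated proportion $V_i$. The
vector $x_i\in\R^d$ lists its proportions in the stages that follow
infection, and $\bx=(x_1,\dots,x_K)$. A control is a function
$u\in L^\infty([0,T];\R^K_{\ge0})$, and its \emph{dose rates} are
$v_i\coloneqq u_is_i$. The dynamics are
\begin{equation}\label{eq:system}
\begin{aligned}
  \dot s_i&=-s_if_i(\bx)-v_i,\\
  \dot x_i&=s_if_i(\bx)e_1+Gx_i,\\
  \dot V_i&=v_i,
\end{aligned}
\end{equation}
with fixed initial data $s_i(0)>0$, $x_i(0)\ge0$, $V_i(0)\ge0$. A
control together with its trajectory is called a \emph{process}.

Put $V\coloneqq\sum_in_iV_i$. A control is \emph{admissible} if
\begin{equation}\label{eq:constraints}
  0\le v_i\le v_i^{\max}\ \text{ a.e.},\qquad
  V\le D_\epsilon\ \text{ on }[0,T].
\end{equation}
Here $v_i^{\max}>0$ is the capacity of group $i$. The function
$D_\epsilon$ is a smoothing of the cumulative supply $D$, a step
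function that is constant on each week $[7w,7(w+1))$,
$w=0,\dots,T/7-1$. All we need to know about $D_\epsilon$ is that it
is constant on each interval
\[
  W_{w,\epsilon}\coloneqq[7w+\epsilon,\,7(w+1)-\epsilon].
\]
Given $c_v>0$, a control is \emph{optimal} if it minimizes
\begin{equation}\label{eq:cost}
  J[u]\coloneqq c_vV(T)+\sum_{i=1}^Kn_i\int_0^Tc^\top x_i(t)\,dt
\end{equation}
among admissible controls.

\begin{assumption}\label{ass:linear}
The following hold throughout.
\begin{enumerate}
  \item[(a)] Each force of infection $f_i$ is a linear form with
  non-negative coefficients.
  \item[(b)] The vector $c\in\R^d$ is non-negative.
  \item[(c)] The matrix $G\in\R^{d\times d}$ is Metzler.
  \item[(d)] There are distinct stages $1=j_0,j_1,\dots,j_m$, with
  $m\ge0$, such that $c_{j_m}>0$ and $G_{j_{k+1},j_k}>0$ for
  $0\le k<m$.
\end{enumerate}
\end{assumption}

\begin{remark}
This is \cite[Assumption~1]{moschen}, except that we also allow $m=0$.
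The chain in (d) is printed there as starting at an index $i$, but
Remark~2 and the Appendix of that paper show that stage $1$ is meant.
Repeated stages can always be removed from a chain. The conservation
of population assumed in \cite{moschen} is not needed here.
\end{remark}

\begin{proposition}\label{prop:wellposed}
Each control has a unique trajectory on $[0,T]$, and it satisfies
$0<s_i\le s_i(0)$ and $x_i\ge0$.
\end{proposition}

\begin{proof}
Carath\'eodory's theorem \cite{coddington} gives a unique maximal
solution, and
$s_i(t)=s_i(0)\exp(-\int_0^t(f_i(\bx)+u_i))>0$. With the $s_i$
regarded as coefficients, $\bx$ solves a linear system with a Metzler
matrix, so $\bx\ge0$ by Lemma~\ref{lem:positive} in the Appendix.
Hence $s_i\le s_i(0)$. The linear system thus has bounded
coefficients, and the solution stays bounded and extends to $[0,T]$.
\end{proof}

\section{Comparison of Vaccination Strategies}
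\label{sec:comparison}

Consider two processes, the second marked with a tilde, and define
\begin{gather*}
  \delta_i\coloneqq\tilde V_i-V_i,\qquad
  h_i\coloneqq\delta_i+\tilde s_i-s_i,\\
  y_i(t)\coloneqq\int_0^t\bigl(x_i(r)-\tilde x_i(r)\bigr)\,dr.
\end{gather*}
Thus $\delta_i$ is the lead of the second process in doses, $h_i$
counts the infections it has averted, and $y_i$ is the time it has
saved in each disease stage.

\begin{lemma}[Comparison]\label{lem:comparison}
Under Assumption~\ref{ass:linear}, suppose that $\delta_i\ge0$ on
$[0,T]$ for all $i$. Then $y_i\ge0$ and $h_i\ge0$ on $[0,T]$ for all
$i$. Moreover, if $c^\top y_i(T)=0$ for some $i$, then
$f_i(\bx)\,\delta_i\equiv0$ for that $i$.
\end{lemma}

\begin{proof}
Write $\lambda_i\coloneqq f_i(\bx)\ge0$,
$\tilde\lambda_i\coloneqq f_i(\tilde\bx)$ and
$\theta_i\coloneqq f_i(\by)$, where $\by=(y_1,\dots,y_K)$. By
linearity, $\dot\theta_i=\lambda_i-\tilde\lambda_i$. Since
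$\dot h_i=s_i\lambda_i-\tilde s_i\tilde\lambda_i$, integrating the
equation for $x_i-\tilde x_i$ gives
\begin{equation}\label{eq:y}
  \dot y_i=Gy_i+h_ie_1.
\end{equation}
The factor $e^{-\theta_i}$ makes the second population subject to the
force of infection of the first, in the sense that
\[
  \frac{d}{dt}\bigl(\tilde s_ie^{-\theta_i}\bigr)
  =-(\lambda_i\tilde s_i+\tilde v_i)e^{-\theta_i}.
\]
We therefore replace $h_i$ by
\[
  z_i\coloneqq\delta_i+\tilde s_ie^{-\theta_i}-s_i
  =h_i-\tilde s_i(1-e^{-\theta_i}),
\]
whose derivative is
\begin{align}
  \dot z_i&=(\tilde v_i-v_i)
   -(\lambda_i\tilde s_i+\tilde v_i)e^{-\theta_i}
   +(\lambda_is_i+v_i)\notag\\
  &=\lambda_i(\delta_i-z_i)+\tilde v_i(1-e^{-\theta_i}).
  \label{eq:identity}
\end{align}
Now $1-e^{-\theta_i}=\rho_if_i(\by)$, where
$\rho_i(t)\coloneqq\int_0^1e^{-r\theta_i(t)}dr$ is positive and
continuous. So \eqref{eq:y} and \eqref{eq:identity} read
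\begin{equation}\label{eq:positive}
\begin{aligned}
  \dot y_i&=Gy_i+\bigl(z_i+\rho_i\tilde s_if_i(\by)\bigr)e_1,\\
  \dot z_i&=-\lambda_iz_i+\rho_i\tilde v_if_i(\by)+\lambda_i\delta_i.
\end{aligned}
\end{equation}
Regard $\lambda_i,\rho_i,\tilde s_i,\tilde v_i$ as given functions of
time. Then \eqref{eq:positive} is a linear system for
$(y_i,z_i)_{i=1}^K$ with a bounded Metzler matrix, zero initial data
and non-negative inputs $\lambda_i\delta_i$. Lemma~\ref{lem:positive}
gives $y_i\ge0$ and $z_i\ge0$, and hence
$h_i=z_i+\rho_i\tilde s_if_i(\by)\ge0$.

Suppose that $c^\top y_i(T)=0$. Then $y_{i,j_m}(T)=0$, so
$y_{i,j_m}\equiv0$ by Lemma~\ref{lem:positive}. When an unknown in
\eqref{eq:positive} vanishes identically, its equation says that a sum
of non-negative terms is zero a.e., so each term is zero a.e. Applying
this backward along the chain in Assumption~\ref{ass:linear}(d), we
find in turn that the continuous functions
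\[
  y_{i,j_m},\ \dots,\ y_{i,j_0}=y_{i,1},\quad z_i,\quad
  \lambda_i\delta_i
\]
all vanish identically.
\end{proof}

\section{Main Results}
\label{sec:main}

Let $[a,b]\subseteq[0,T]$ be any interval on which $D_\epsilon$ is
constant. For $[a,b]=W_{w,\epsilon}$, the next two statements give
Theorems~1 and~2 of \cite{moschen}, where the positivity of the forces
of infection is assumed on all of $[0,T]$.

\begin{theorem}[No singular arcs]\label{th:singular}
Under Assumption~\ref{ass:linear}, let $u$ be an optimal control with
$f_i(\bx)>0$ on $[a,b]$ for all $i$. Then, for each $i$, the set of
$t\in[a,b]$ with $0<u_i(t)s_i(t)<v_i^{\max}$ has measure zero.
\end{theorem}

\begin{theorem}[Bang--bang structure]\label{th:structure}
Under the hypotheses of Theorem~\ref{th:singular}, there are times
$\tau_i\in[a,b]$ such that, a.e. on $[a,b]$,
\begin{equation}\label{eq:bang}
  u_i(t)s_i(t)=
  \begin{cases}
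    v_i^{\max},&a\le t<\tau_i,\\
    0,&\tau_i\le t\le b.
  \end{cases}
\end{equation}
Consequently, up to a null set of times in $[a,b]$:
\begin{enumerate}
  \item A group that vaccinates at all does so from time $a$;
  \item A group that has stopped does not resume;
  \item If $V(t)=D_\epsilon(t)$ for some $t\in[a,b]$, then no group
  vaccinates on $[t,b]$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:singular} follows at once from \eqref{eq:bang}, so we
prove Theorem~\ref{th:structure}.

\begin{proof}
Define $\tau_i\in[a,b]$ by $v_i^{\max}(\tau_i-a)=\int_a^bv_i$. Let
$\bar v_i$ equal the right-hand side of \eqref{eq:bang} on $[a,b]$ and
$v_i$ elsewhere, and put
$\bar V_i(t)\coloneqq V_i(0)+\int_0^t\bar v_i$. Then $\bar V_i=V_i$
outside $(a,b)$, while for $t\in[a,b]$,
\[
  \bar V_i(t)=\min\{V_i(a)+v_i^{\max}(t-a),\,V_i(b)\}\ge V_i(t).
\]

For $\sigma\in(0,1]$, solve \eqref{eq:system} with the prescribed dose
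rates $\tilde v\coloneqq v+\sigma(\bar v-v)$. The right-hand side is
locally Lipschitz in the state, and it has changed by an additive term
of size $O(\sigma)$. By Gronwall's inequality, for small $\sigma$ the
solution exists on $[0,T]$ and lies within $O(\sigma)$ of the optimal
trajectory. Since $\min_{[0,T]}s_i>0$, we can fix $\sigma>0$ with
$\min_{[0,T]}\tilde s_i>0$ for all $i$. Then
$\tilde u_i\coloneqq\tilde v_i/\tilde s_i$ defines a control.

This control is admissible. Indeed, $0\le\tilde v_i\le v_i^{\max}$, we
have $\tilde V=V$ outside $(a,b)$, and for $t\in[a,b]$,
\begin{equation}\label{eq:supply}
  \tilde V(t)\le\tilde V(b)=V(b)\le D_\epsilon(b)=D_\epsilon(t).
\end{equation}
As $u$ is optimal and $\tilde V(T)=V(T)$, it follows that
\[
  0\ge J[u]-J[\tilde u]=\sum_{i=1}^Kn_i\,c^\top y_i(T).
\]
Since $\delta_i=\sigma(\bar V_i-V_i)\ge0$, Lemma~\ref{lem:comparison}
shows that every summand is non-negative, hence zero, and therefore
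that $f_i(\bx)\delta_i\equiv0$ for every $i$. Thus $V_i=\bar V_i$ on
$[a,b]$, and differentiation gives \eqref{eq:bang}.

Items 1) and 2) are read off from \eqref{eq:bang}. For 3), we have
$V(b)\le D_\epsilon(b)=V(t)$, so every $v_i$ vanishes a.e. on $[t,b]$.
\end{proof}

The proof of the two theorems is now complete. The comparison lemma
also shows that the full exchange $\sigma=1$ is always possible, which
gives a statement about controls that need not be optimal.

\begin{proposition}\label{prop:dominance}
Under Assumption~\ref{ass:linear}, let $u$ be any admissible control,
and define $\bar v$ from it as above. Then $\bar v$ is the vector of
dose rates of an admissible control $\bar u$, and $J[\bar u]\le J[u]$.
\end{proposition}

\begin{proof}
Follow the solution of \eqref{eq:system} with dose rates $\bar v$ for
as long as it exists and all $\bar s_i$ are positive. Up to any such
time $t$ it is a process, and the inequality $h_i\ge0$ of
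Lemma~\ref{lem:comparison}, applied on $[0,t]$, gives
\begin{align*}
  \bar s_i(t)&\ge s_i(t)+V_i(t)-\bar V_i(t)\\
  &\ge s_i(T)+V_i(T)-\bar V_i(T)=s_i(T)>0,
\end{align*}
because $s_i+V_i$ and $-\bar V_i$ are non-increasing. The solution is
also bounded, as in Proposition~\ref{prop:wellposed}. It therefore
extends to $[0,T]$ with $\bar s_i\ge s_i(T)$, and
$\bar u_i\coloneqq\bar v_i/\bar s_i$ is bounded. Admissibility follows
as in \eqref{eq:supply}, and Lemma~\ref{lem:comparison} gives
$J[u]-J[\bar u]=\sum_in_ic^\top y_i(T)\ge0$.
\end{proof}

\begin{remark}
The same proofs cover three variants.
\begin{enumerate}
  \item[(i)] Since $\tilde u\to u$ in $L^\infty$ as $\sigma\to0$, the
  theorems hold for local minimizers in $L^\infty$.
  \item[(ii)] The exchange preserves each $V_i(T)$. Hence $c_vV(T)$
  may be replaced by any real function of $(V_1(T),\dots,V_K(T))$, for
  instance a concave one that models economies of scale.
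  \item[(iii)] Under the unsmoothed constraint $V\le D$ on $[0,T)$,
  continuity gives $V(7(w+1))\le D(7w)$, so one may take $[a,b]$ to be
  a whole week. Applying Proposition~\ref{prop:dominance} week by week
  then reduces the infimum of $J$ exactly to an infimum over $KT/7$
  switching times.
\end{enumerate}
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The bang--bang structure found in \cite{moschen} follows, under the
hypotheses of that paper, from two facts. Advancing doses within an
interval of constant supply respects the constraints, and the effect
of doing so is governed by the positive system \eqref{eq:positive}.
The argument neither uses nor proves the existence of a minimizer, and
it does not determine how the doses should be divided among groups and
weeks. It relies on linearity and on the absence of migration between
the susceptible classes. Relaxing these two restrictions, as proposed
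in \cite{moschen}, is not addressed here.

\section*{APPENDIX}

\section*{Positivity of Linear Metzler Systems}

The following fact is classical (see, e.g., \cite{smith}).

\begin{lemma}\label{lem:positive}
Let $\xi$ be an absolutely continuous solution of
$\dot\xi=A(t)\xi+p(t)$ on $[0,T]$, where $A$ and $p$ are measurable
and essentially bounded, $A(t)$ is Metzler, $p(t)\ge0$ and
$\xi(0)\ge0$. Then $\xi\ge0$, and a component of $\xi$ that vanishes
at $T$ vanishes on $[0,T]$.
\end{lemma}

\begin{proof}
Choose $\mu$ with $B\coloneqq A+\mu I\ge0$ a.e. The function
$\zeta(t)\coloneqq e^{\mu t}\xi(t)$ solves
\[
  \zeta(t)=\xi(0)+\int_0^t\bigl(B(r)\zeta(r)+e^{\mu r}p(r)\bigr)\,dr.
\]
The Picard iterates of this equation, started from zero, are
non-negative and converge to $\zeta$. So $\zeta\ge0$, and the equation
then shows that $\zeta$ is non-decreasing. Both claims follow.
\end{proof}

\end{document}
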